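\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Exact Reachability for Symmetry-Breaking Descent:\\
A Converse to Herman's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetry-breaking descent tries to lower a $G$-invariant cost by composing a
signal with the time-one map of a single stationary vector field. We determine
when these warps can do everything that an arbitrary small deformation can do.
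Because the cost is invariant, a target has to be reached only up to the action
of $G$.

The main result is a construction. Let a compact connected Lie group $G$ act
transitively on a closed manifold $M$ that is not a torus. Then there are
diffeomorphisms $g$, arbitrarily $C^\infty$-close to the identity, such that
\emph{no element of the coset $gG$ embeds in a smooth flow}. On a torus,
Herman's KAM theorem rules this out, so this consequence of his theorem
characterizes tori.

Signals with fewer channels than dimensions escape the obstruction. For a
generic $k$-channel signal on an orientable homogeneous space of dimension $n$,
one warp reaches every nearby deformation modulo $G$ if and only if $k<n$ or
$M$ is a torus. Without the quotient by $G$, no nonconstant signal has this
property.
\end{abstract}

\tableofcontents

\section{Introduction}

Stationary velocity fields are a common way to parametrize deformations of
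images and other signals. They are cheap to optimize, and their flows are
automatically invertible. Their drawback is that many diffeomorphisms are not
time-one maps of such fields.

Symmetry-breaking descent, proposed by Osipov~\cite{osipov}, uses this
parametrization to lower a possibly discontinuous cost $W$ that is invariant
under a group $G$. With $L_1,\dots,L_d$ the generators of $G$, a control field
$\phi$ replaces the signal $S$ by
\[
S_\phi=S\circ\exp(A_\phi),\qquad A_\phi=\sum_i\phi_i(x)L_i .
\]
The reach of these warps is analysed there only to first order
\cite[Remark~3]{osipov}, and $\phi\mapsto\exp(A_\phi)$ is treated as a chart
onto a neighbourhood of the identity \cite[Section~5]{osipov}. That map is
classically known not to be locally onto. The method, however, needs less. The
cost does not distinguish a target from its $G$-translates, and it sees a
diffeomorphism only through its effect on $S$.

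This leads to our question: \emph{does one stationary warp reach every small
deformation of $S$, up to a global symmetry?} Since $W$ may be discontinuous,
the target must be reached exactly.

\medskip
Three features of the problem decide the answer:
\begin{itemize}
\item whether the quotient by $G$ is used;
\item whether a maximal torus of $G$ acts transitively on the domain $M$;
\item whether the number $k$ of channels is less than $n=\dim M$.
\end{itemize}

\paragraph{Main mechanism.}
Every symmetry $\gamma$ lies in a maximal torus. If that torus is not
transitive, a small bump can make points drift across its orbits, from a
repelling region to an attracting one. A vector field generating the perturbed
map must then satisfy one set of constraints coming from the past and another
coming from the future. A second, random perturbation makes the two sets
incompatible, and it succeeds with high enough probability to treat all
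$\gamma\in G$ at once.

\section{Results Overview}

For a compact connected group $G$ acting transitively on $M$, we show:
\begin{itemize}
\item Without the quotient by $G$, every nonconstant signal has arbitrarily
small deformations that no warp reaches (Lemma~\ref{lem:contrast}).
\item Every coset $gG$ with $g$ near the identity contains a time-one map if
and only if $M$ is a torus (Theorem~\ref{thm:coset}).
\item If $k<n$, a generic signal reaches all its small deformations modulo $G$,
using controls close to a nonzero constant (Theorem~\ref{thm:few}).
\item For generic signals on orientable $M$ there are no other positive cases
(Theorem~\ref{thm:class}). In all remaining cases there are invariant costs
that are lowered by an arbitrarily small deformation and by no smooth control,
however large (Corollary~\ref{cor:cost}).
\end{itemize}

\section{Related Work}

\paragraph{Stationary fields in imaging and learning.}
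Stationary velocity fields were brought into image registration by Arsigny et
al.~\cite{arsigny} and Ashburner~\cite{ashburner}. Liu, L\"u and
Zuazua~\cite{llz} study finite interpolation by autonomous flows and
obstructions to uniform approximation. We consider exact matching of a whole
signal modulo a group.

\paragraph{Diffeomorphisms that do not embed in flows.}
The failure of local surjectivity of $\exp$ goes back to
Freifeld~\cite{freifeld} and Kopell~\cite{kopell}. Palis~\cite{palis} showed
that time-one maps are meagre in the $C^1$ topology, and
Grabowski~\cite{grabowski} constructed free subgroups whose nontrivial elements
embed in no flow. These results hold on tori as well, so they cannot decide our
question. We borrow two ideas from the one-dimensional theory. One is the
mismatch between the generators determined by a source and by a sink, measured
by the Mather invariant (see \cite[Section~2.4]{en}). The other is Sergeraert's
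use of infinitely many small perturbations with disjoint supports to destroy the
regularity of a generator~\cite{sergeraert}.

\paragraph{KAM theory and the role of tori.}
Herman's theorem~\cite{herman}, which builds on work of Arnold and Moser,
implies that a diffeomorphism of a torus close to the identity becomes a
time-one map after composition with a translation. Tori are also known to be
exceptional for a linear problem, the existence of invariant distributions of
homogeneous flows~\cite{ffr}. Our obstruction is not visible in the linearized
problem (Remark~\ref{rem:linear}).

\paragraph{Factorization and controllability.}
Products of several flows do fill a neighbourhood of the identity
\cite{ac,hrt}. Haller and Teichmann~\cite{ht} use the Nash--Moser theorem to
factor diffeomorphisms along fibrations whose tangent spaces span. The proof of
Theorem~\ref{thm:few} adapts their argument to the iterates of one fibration
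under one symmetry. Its hypothesis is a version of Kalman's rank condition, and
we prove it generic in the manner of Takens~\cite{takens}.

\paragraph{Our contribution.}
We prove the converse of the above consequence of Herman's theorem, for every
action of a compact connected group. We then classify the generic signals for
which a single warp suffices. To our knowledge both results are new, and the
first is new already for rotations of the two-sphere.

\section{Analytic Framework}

\subsection{Geometric Setup}

Throughout, $M$ is a closed connected Riemannian manifold of dimension $n\ge1$.
A compact connected Lie group $G$ of dimension $d$ acts on it by isometries, and
$T\subset G$ is a maximal torus. We regard elements of $G$ as diffeomorphisms
and write composition as a product. The time-one map of a vector field $X$ is
$\exp X$, and $f_*X$ is the pushforward of $X$ by $f$.

If $G$ is transitive, the generators $L_i$ span every tangent space. Each smooth
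field $X$ then equals $A_\phi$ for the smooth control $\phi=A^+X$ given by the
pointwise pseudoinverse. A constant control $c\in\R^d$ gives a symmetry
$\exp(A_c)\in G$.

\subsection{Technical Specification}

\paragraph{Signal space.}
A signal is a map $S\in C^\infty(M,\R^k)$. Signals, controls and $\Diff(M)$
carry the $C^\infty$ topology unless another is named. A property is
\emph{generic} if it holds on a residual set.

\paragraph{Cost functional.}
A cost is any function $W$ on continuous signals with $W(S\circ\gamma)=W(S)$
for all $\gamma\in G$. Following \cite{osipov}, the cost \emph{induced} by an
invariant Lipschitz functional $F$ equals $w_0$ on $\{F\le0\}$ and $w_1>w_0$
elsewhere.

\begin{definition}
A signal $S$ is \emph{complete} if there is a neighbourhood $\mathcal U$ of
$\id$ in $\Diff(M)$ such that, for every $g\in\mathcal U$,
\[
S_\phi=S\circ g\circ\gamma
\quad\text{for some smooth control $\phi$ and some }\gamma\in G .
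\]
It is \emph{rigid} if $\id$ is the only $C^1$ diffeomorphism $h$ isotopic to the
identity with $S\circ h=S$.
\end{definition}

Thus $S$ is complete exactly when, for every invariant cost, each value attained
by a deformation in $\mathcal U$ is also attained by a warp.

\section{Warps Without the Symmetry}

A signal with large level sets is unchanged by many diffeomorphisms. One might
hope that this freedom alone makes up for the gaps in the image of $\exp$. It
never does.

\begin{lemma}[Unreachable contrast changes]
\label{lem:contrast}
Let $S$ be nonconstant. Every neighbourhood of $\id$ contains a diffeomorphism
$g$ such that $S\circ g\ne S\circ\exp X$ for all $C^1$ vector fields $X$.
\end{lemma}

For scalar $S$ the target is a contrast change $\Lambda\circ S$, where $\Lambda$
is a diffeomorphism of $\R$. See Appendix~\ref{app:contrast} for the proof.

\section{Reachability Theorems}

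We now allow the symmetry. We first treat diffeomorphisms, then signals with few
channels, and finally combine the two.

\subsection{Cosets that contain no flow}

\begin{theorem}[Herman's theorem and its converse]
\label{thm:coset}
The following alternative holds, whether or not $G$ is transitive.
\begin{itemize}
\item[(i)] If $T$ acts transitively, then for every $g$ near $\id$ there are
$\gamma\in G$ and a smooth field $X$ with $g\gamma=\exp X$.
\item[(ii)] Otherwise, every neighbourhood of $\id$ contains a smooth
diffeomorphism $g$ such that
\[
\boxed{\;g\gamma\ne\exp X\quad\text{for all }\gamma\in G
\text{ and all $X$ of class }C^{2n+d+5}.\;}
\]
\end{itemize}
If $G$ is transitive, case (i) occurs exactly when $M$ is diffeomorphic to a
torus.
\end{theorem}

Part (i) is Herman's. Part (ii) is proved in Appendix~\ref{app:coset}, along the
following lines.

\paragraph{Outline.}
Fix a bound on $X$ and a small scale $\delta$. We scatter bumps on $M$ so that
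every maximal torus has an invariant tube meeting exactly one bump, and that bump
pushes across the orbits of the torus. By the pigeonhole principle, the orbit of
the centre $p$ of the bump returns to its core often, whatever the arithmetic of
$\gamma$. In each time direction the orbit therefore accumulates a contraction
stronger than $\eta=\exp(-\delta^{-1/5})$.

Each of the two contractions confines the $m$-jet of $X$ at $p$, to precision
about $\eta$, to a set of dimension $O(m^{n-1})$. The space of all $m$-jets has
dimension of order $m^n$. A random perturbation at $p$, of size polynomial in
$\delta$, separates the two sets except with probability
$\delta^{-C}\eta^{d+1}$. This survives a union bound over an $\eta$-net of $G$.
Repeating the construction on disjoint supports removes the bound on $X$.

\begin{remark}[No linear obstruction]
\label{rem:linear}
Decompose vector fields into weights $\mu$ for a maximal torus containing the
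flow of $A_c$. The derivative of $\exp$ at $A_c$ is, after right translation,
the operator $\int_0^1\exp(tA_c)_*\,dt$. Its multipliers are
$\int_0^1e^{it\mu(c)}dt$. For almost every $c$ they are bounded below by an
inverse polynomial in $|\mu|$. The linearized equation is then solvable in
$C^\infty$, in case (ii) as well as in case (i).
\end{remark}

\subsection{Signals with few channels}

Call $c\in\R^d$ \emph{nonresonant} if the powers of $\exp(A_c)$ are dense in a
maximal torus. Almost every $c$ is nonresonant. Call $S$ \emph{controllable} for
$\gamma\in G$ if for every $x\in M$ and every hyperplane $H\subset T_xM$,
\begin{equation}
\label{eq:kalman}
\operatorname{rank}\;d(S\circ\gamma^{-j})(x)\big|_H=k
\qquad\text{for some }j\ge0 .
\end{equation}

\begin{theorem}[One warp suffices when $k<n$]
\label{thm:few}
Let $G$ be transitive, let $k<n$, let $c$ be nonresonant, and put
$\gamma=\exp(A_c)$.
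\begin{itemize}
\item[(i)] The signals controllable for $\gamma$ form an open dense set.
\item[(ii)] Let $S$ be controllable for $\gamma$, and let $\mathcal O$ be a
neighbourhood of the constant control $c$. For every $g$ close enough to $\id$
there is $\phi\in\mathcal O$ with $S_\phi=S\circ g\circ\gamma$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:few}.

\begin{remark}[Role of the double well]
The regularizer of \cite{osipov} is
$\alpha\|\nabla\phi\|_{L^2}^2+\beta\||\phi|^2-v^2\|_{L^2}^2$. By taking $|c|$
near $v$ and $\mathcal O$ small, it can be made arbitrarily small on the
controls of Theorem~\ref{thm:few}. The mechanism relies on a nonzero constant,
since \eqref{eq:kalman} fails for every signal when $\gamma=\id$: take $x$ to be
a critical point of the first channel.
\end{remark}

\subsection{Classification and limits of descent}

\begin{theorem}[Classification]
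\label{thm:class}
Let $G$ be transitive and $M$ orientable. For a generic signal
$S\in C^\infty(M,\R^k)$,
\[
\boxed{\;S\text{ is complete}\iff k<n\ \text{ or }\ M\text{ is a torus}.\;}
\]
\end{theorem}

\begin{corollary}[Costs that no warp lowers]
\label{cor:cost}
Suppose that $T$ is not transitive and $S$ is rigid. Every neighbourhood of
$\id$ contains a diffeomorphism $g$ with the following properties. Let $W$ be
induced by the invariant $1$-Lipschitz functional
\[
F(S')=\min_{\gamma\in G}\|S'-S\circ g\circ\gamma\|_{L^2}.
\]
Then $W(S\circ g)=w_0$, whereas $W(S_\phi)=w_1$ for every control of class
$C^{2n+d+5}$. Moreover, $F(S_\phi)$ is bounded away from zero on each
$C^{2n+d+6}$-bounded set of controls.
\end{corollary}

Both statements are proved in Appendix~\ref{app:class}. The corollary covers all
sufficiently regular controls. It therefore applies to every auxiliary energy,
coupling strength and flow time that produces such controls, even if the cost
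is known in full.

\section{Examples}

\paragraph{Periodic images and spectrograms.}
On a torus with its translations, every signal is complete, with any number of
channels. By Lemma~\ref{lem:contrast}, no nonconstant signal keeps this property
if the final translation is forbidden.

\paragraph{One channel on the sphere.}
Let $M=\mathbb S^2$, $G=SO(3)$ and $S(x)=x_3$. Let $\gamma$ be an irrational
rotation whose axis is neither parallel nor perpendicular to $e_3$. The vectors
$\gamma^je_3$ span $\R^3$, which gives \eqref{eq:kalman}. Hence $S$ is complete.

\paragraph{Two channels on the sphere.}
The signal $S(x)=(x_1,x_2)$ is preserved only by the identity and the equatorial
reflection, so it is rigid. Corollary~\ref{cor:cost} applies to it, and to every
colour image that contains these two channels.

\section{Conclusion}

The chart assumed in symmetry-breaking descent has a correct replacement: local
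surjectivity on signals modulo the symmetry. For generic signals on orientable
homogeneous spaces, it holds on tori and below the threshold $k=n$, and nowhere
else. Invariance of the cost is necessary in both positive cases.

Our results concern exact reachability. In Corollary~\ref{cor:cost} the
low-cost set is a single orbit, and we can thicken it to an open set only for a
bounded family of controls. The positive results give a control, but do not say
that a particular energy selects it.

\paragraph{Future work.}
We do not know (i) whether Theorem~\ref{thm:coset}(ii) holds for $C^1$ fields;
(ii) whether the diffeomorphisms in it can be chosen to fill an open set; or
(iii) whether every scalar signal on a homogeneous space is complete.

\appendix

\section{Appendix: Proof of Lemma~\ref{lem:contrast}}
\label{app:contrast}

Here and in Appendix~\ref{app:coset}, $u$ is a fixed smooth even function,
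supported in $[-3,3]$, with
\[
u(s)=\tfrac12(1-s^2)\qquad\text{for }|s|\le2 .
\]

\begin{proof}
It suffices to treat one nonconstant channel, so let $S$ be scalar. Its critical
values form a closed null set. After an affine change of $S$, the interval
$[-4,4]$ consists of regular values in its range. Choose a smooth field $V$ with
$VS=1$ on $S^{-1}[-4,4]$. If $\Lambda$ is a diffeomorphism of $\R$ supported in
$[-3,3]$, let $g$ move each $x$ along $V$ for time $\Lambda(S(x))-S(x)$. Then
$S\circ g=\Lambda\circ S$, and $g\to\id$ as $\Lambda\to\id$.

Take $\Lambda=\exp(\eps u\partial_s)\circ a$ with $\eps$ small. Here $a$ is close
to the identity, is supported in $[-\eps/10,\eps/10]$, and has $a(0)=0$,
$a'(0)\ne1$. The points $\pm1$ are fixed by $\Lambda$, with
$\Lambda'(\pm1)\ne1$. Every orbit in $(-1,1)$ increases from $-1$ to $1$ and
meets $\supp a$ at most once. The orbit of $\eps/5$ misses it.

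Suppose that $S\circ\exp X=\Lambda\circ S$. Differentiating along $X$ gives
\[
(XS)\circ\exp X=\Lambda'(S)\,XS .
\]
Since $\exp X$ maps the level $s$ onto the level $\Lambda(s)$, the function
$\mu(s)=\max_{S=s}XS$ satisfies $\mu\circ\Lambda=\Lambda'\mu$. The same identity
for $\max_{S=s}|XS|$ shows that $XS=0$ on the levels $\pm1$. The function $XS$ is
$C^1$, and $S^{-1}[-1,1]$ is a product along $V$. Hence $q=\mu/u$ extends
continuously from $(-1,1)$ to $[-1,1]$. The flow of $u\partial_s$ preserves
$u\partial_s$, so
\[
q(\Lambda(s))=\frac{a'(s)\,u(s)}{u(a(s))}\,q(s).
\]
The orbit of $\eps/5$ gives $q(1)=q(-1)$, and the orbit of $0$ gives
$q(1)=a'(0)q(-1)$. Thus $q(\pm1)=0$, and following each orbit gives $q\equiv0$.
So $XS\le0$ on $S^{-1}(-1,1)$. This is impossible, because $\exp X$ carries the
level $0$ to the level $\Lambda(0)>0$.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:coset}}
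\label{app:coset}

\subsection{The torus case}

If $T$ is transitive, then $M$ is a quotient torus of $T$, and $G$ contains all
its translations $R_\lambda$. We use Herman's theorem~\cite{herman}, as stated
in \cite[Theorem~3]{hrt}: there is a translation $R_\omega$ such that every $g$
near $\id$ can be written as
$g=R_\lambda\psi R_\omega\psi^{-1}R_\omega^{-1}$ with $\psi\in\Diff(M)$. Then
\[
gR_{\omega-\lambda}=(R_\lambda\psi)\,R_\omega\,(R_\lambda\psi)^{-1}
\]
is conjugate to a translation, so it is a time-one map. This proves (i).

Conversely, let $G$ be transitive and $M$ diffeomorphic to a torus. The harmonic
$1$-forms span a space of dimension $n$. They are $G$-invariant, since $G$ is
connected. A nonzero invariant form has no zeros, so a basis is a closed
coframe. By Cartan's formula each of these forms is constant on each $L_i$.
The $L_i$ are therefore constant combinations of the dual frame, and they
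commute. So the image of $G$ in $\Diff(M)$ is abelian. As $G$ is the union of the
conjugates of $T$, this image equals that of $T$, and $T$ is transitive.

\subsection{Reduction to bounded fields}

From now on $T$ is not transitive. Put $m=2n+d+3$, and write
$T_\kappa=\kappa T\kappa^{-1}$ for $\kappa\in G$. Call a closed set
$\Sigma\subset M$ \emph{avoidable} if every $T_\kappa$ has an orbit disjoint from
$\Sigma$.

\begin{proposition}
\label{prop:scale}
Let $\Sigma$ be avoidable and let $N,r\ge1$ be integers. There are smooth
diffeomorphisms $g$, arbitrarily $C^r$-close to $\id$, such that:
\begin{itemize}
\item[(a)] $\supp g$ is disjoint from $\Sigma$, and $\Sigma\cup\supp g$ is
avoidable;
\item[(b)] $\gamma g_0g\ne\exp X$ whenever $\gamma\in G$, $g_0\in\Diff(M)$ is
supported in $\Sigma$, and $\|X\|_{C^{m+1}}\le N$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:coset}(ii), given the proposition]
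Let
\[
\mathcal E_N=\{\gamma\exp X:\ \gamma\in G,\ \|X\|_{C^{m+2}}\le N\}.
\]
By Arzel\`a--Ascoli, each map in the $C^0$-closure of $\mathcal E_N$ has the form
$\gamma\exp X$ with $\|X\|_{C^{m+1}}\le N$. Fix $\Delta_0>0$ and a complete
metric on $\Diff(M)$ that dominates the $C^0$ distance.

Starting from $\Sigma=\varnothing$, apply the proposition for $N=1,2,\dots$,
taking for $\Sigma$ the union of the earlier supports. This gives
$g_1,g_2,\dots$ such that $g^{(N)}=g_1\cdots g_N$ has $C^0$ distance
$\Delta_N>0$ from $\mathcal E_N$. Choose $g_N$ so close to $\id$ that $g^{(N)}$
is within $2^{-N}\min_{i<N}\Delta_i$ of $g^{(N-1)}$, where $g^{(0)}=\id$. The
limit $g$ is within $\Delta_0$ of $\id$, and within $\Delta_N/2$ of $g^{(N)}$ for
each $N\ge1$. Hence it lies in no $\mathcal E_N$. Finally, $g\gamma=\exp X$
would give $g=\gamma^{-1}\exp(\gamma_*X)$, which lies in some $\mathcal E_N$ if
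$X\in C^{m+2}$.
\end{proof}

\subsection{A linear estimate}

The next lemma is a standard cone argument, included in the form we need.

\begin{lemma}
\label{lem:cone}
Let $\mathcal J=\mathcal L\oplus\mathcal H$ be an orthogonal splitting of a
Euclidean space. For $0\le j<J$, let $D_j$ preserve the splitting, have norm at
most $1$ on $\mathcal L$, and expand every vector of $\mathcal H$ by at least
$e^{\tau_j}\ge1$. Suppose that
\[
Z_{j+1}=(D_j+E_j)Z_j+e_j,\qquad \sum_j\|E_j\|\le\tfrac1{100}.
\]
Let $\ell_j$ and $h_j$ be the norms of the components of $Z_j$ in $\mathcal L$
and $\mathcal H$. Then
\[
h_0\le\max\Bigl\{10\Bigl(\ell_0+\sum_j|e_j|\Bigr),\;
2h_J\exp\Bigl(-\sum_j\tau_j\Bigr)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Assume $h_0>10(\ell_0+\sum|e_j|)$. We show by induction on $j$ that
\[
h_j\ge\tfrac12e^{\tau_i+\dots+\tau_{j-1}}h_i\quad(0\le i\le j),
\qquad \ell_j\le h_j .
\]
This is clear for $j=0$. Assume it for all indices below $j$. For $i<j$ we have
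$|Z_i|\le2h_i$ and $h_i\ge h_0/2$, so
\[
h_{i+1}\ge(1-\theta_i)e^{\tau_i}h_i,\qquad
\theta_i=2\|E_i\|+2|e_i|/h_0 .
\]
Since $\sum\theta_i<1/2$, the first inequality follows. Then
\[
\ell_j\le\ell_0+\sum_{i<j}|e_i|+2\sum_{i<j}\|E_i\|h_i
\le\tfrac15h_j+\tfrac1{25}h_j\le h_j .
\]
Now take $i=0$ and $j=J$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scale}}

The construction depends on a parameter $\delta\to0$. Constants $C,c>0$, and
those in $O(\cdot)$, may depend on $M,G,\Sigma,N,r$. They never depend on
$\delta$, on elements of $G$, or on the random choices. Set
\[
\lambda=\delta^{2d+2},\quad \rho=\delta\lambda,\quad \eps=\rho^r,\quad
\nu=(\eps\rho)^r,\quad \eta=\exp(-\delta^{-1/5}).
\]
The first four quantities are powers of $\delta$. The last is eventually smaller
than any power of $\delta$.

\medskip\noindent
\textbf{Step 1: Charts and sites.}
The principal orbits of $T$ fill an open dense set and have a common dimension
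$l<n$. As $T$ is abelian, their isotropy group is the kernel of the action. By
the slice theorem \cite{bredon}, each has arbitrarily thin invariant
neighbourhoods with charts
\[
\Xi:(\R^l/\mathbb Z^l)\times B_4\to M
\]
in which $T$ acts by all translations of the first factor. Here $B_t$ is the
ball of radius $t$ in $\R^{n-l}$. Let $\Xi_t$ be the image of
$(\R^l/\mathbb Z^l)\times\overline{B_t}$.

Since $\Sigma$ is closed and avoidable, each $\kappa\in G$ has such a chart with
$\kappa\Xi_3\cap\Sigma=\varnothing$. This condition is open in $\kappa$, so a
finite list of charts serves all of $G$. Take a $\delta$-net $\mathcal N\subset G$
with at most $C\delta^{-d}$ points. For small $\delta$, we can assign to each
$\kappa_0\in\mathcal N$ one chart from the list that serves all $\kappa$ within
$\delta$ of $\kappa_0$. For these $\kappa$ we also have
$\kappa_0\Xi_1\subset\kappa\Xi_2$.

For each $\kappa_0$, choose $4d+4$ points independently and uniformly in
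$\kappa_0\Xi_1$, and call them the \emph{sites} of $\kappa_0$. The function
\[
d_\kappa(p,q)=\dist(T_\kappa p,q)
\]
is a pseudometric on $M$, and it is uniformly Lipschitz in $\kappa$. Call a site
$p$ \emph{isolated for $\kappa$} if $d_\kappa(p,q)>\lambda$ for every other site
$q$, of any net point. We claim that with positive probability,
\begin{equation}
\label{eq:isolated}
\dist(\kappa,\kappa_0)\le\delta\ \Longrightarrow\
\text{some site of $\kappa_0$ is isolated for }\kappa
\end{equation}
for all $\kappa_0\in\mathcal N$ and $\kappa\in G$.

Fix such a pair $\kappa_0,\kappa$. Reveal the sites one at a time, with those of
$\kappa_0$ last. Call a site of $\kappa_0$ \emph{spoiled} if it is within
$d_\kappa$-distance $4\lambda$ of an earlier site. Because $l<n$, a
$d_\kappa$-ball of radius $4\lambda$ meets $\kappa\Xi_2$ in a set of volume
$O(\lambda)$. So, given the past, each site is spoiled with probability at most
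$C\delta^{-d}\lambda\le C\lambda^{1/2}$.

Suppose that every site of $\kappa_0$ has another site within $d_\kappa$-distance
$2\lambda$. For an unspoiled site this neighbour comes later and is spoiled. By
the triangle inequality, two unspoiled sites cannot share a neighbour. Hence at
least $2d+2$ sites are spoiled, an event of probability $O(\lambda^{d+1})$. Now
take a union bound over $c\lambda$-nets of all the $\delta$-balls, which have
$O(\lambda^{-d})$ points in total. The Lipschitz dependence on $\kappa$ gives
\eqref{eq:isolated} with probability $1-O(\lambda)$.

Fix such a choice, and discard the sites that are isolated for no $\kappa$.
Property \eqref{eq:isolated} persists, and the remaining sites are more than
$\lambda$ apart.

\medskip\noindent
\textbf{Step 2: The diffeomorphism.}
Let $p$ be a site of $\kappa_0$ and let $\dist(\kappa,\kappa_0)\le\delta$. Define
magnified coordinates
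\[
z^\kappa(x)=\rho^{-1}\bigl((\kappa\Xi)^{-1}x-(\kappa\Xi)^{-1}p\bigr)=(y,s).
\]
Here $s\in\R$ is the last coordinate and
$y\in(\R^l/\rho^{-1}\mathbb Z^l)\times\R^{n-l-1}$. We write $|y|$ for the
distance to $0$. The torus $T_\kappa$ translates the first $l$ coordinates and
fixes the others.

The map $\Xi^{-1}\kappa^{-1}\kappa_0\Xi$ is $O(\delta)$-close to the identity in
$C^{m+3}$. Magnification does not increase derivatives of positive order.
Therefore
\begin{equation}
\label{eq:transition}
z^\kappa\circ(z^{\kappa_0})^{-1}\text{ fixes $0$ and equals }\id+O(\delta)
\text{ in }C^{m+3}(\{|z|\le10\}).
\end{equation}

Fix smooth cutoffs $\chi(y)$ and $\chi_0(z)$ with values in $[0,1]$. The first
equals $1$ on $|y|\le1$ and is supported in $|y|\le2$. The second equals $1$ near
$0$ and is supported in $|z|\le1/10$. Near each site $p$, in its coordinates
$z^{\kappa_0}$, set
\[
Y=\chi(y)u(s)\,\partial_s,\qquad
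a(z)=z+\nu\,\chi_0(z/\eps)\,Q_p(z).
\]
Here $Q_p:\R^n\to\R^n$ is a polynomial map with terms of degrees $2,\dots,m+1$,
whose coefficients are independent and uniform in $[-1,1]$. The supports have
diameter $O(\rho)=o(\lambda)$, so they are disjoint. They also miss $\Sigma$.
Elsewhere put $Y=0$ and $a=\id$. Define
\[
b=\exp(\eps Y),\qquad g=ba .
\]
Undoing the magnification gives $\|\eps Y\|_{C^r}=O(\eps\rho^{1-r})=O(\rho)$ and
$\|a-\id\|_{C^r}=O(\rho\nu(\eps\rho)^{-r})=O(\rho)$. So $g$ is a diffeomorphism
that tends to $\id$ in $C^r$. From here on, only $a$ is random.

\medskip\noindent
\textbf{Step 3: An invariant tube.}
Given $\kappa\in G$, choose $\kappa_0$ within $\delta$ of it, and a site $p$ of
$\kappa_0$ that is isolated for $\kappa$. Work in the coordinates $z^\kappa$ at
$p$. Let $U$ be the tube on which the last $n-l$ coordinates have norm less than
$8$. It is $T_\kappa$-invariant and lies within $O(\rho)$ of $T_\kappa p$. So it
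misses $\Sigma$ and the supports at all other sites. By \eqref{eq:transition},
on $U$ we have
\begin{gather}
Y=\chi(y)u(s)\partial_s+O(\delta)\text{ in }C^{m+2},\qquad
U\cap\supp Y\subset\{|y|<3,\ |s|<4\},\label{eq:Y}\\
Ys\ge0\text{ on }\{|s|\le\tfrac12\},\qquad
U\cap\supp a\subset B:=\{|z|<\eps/5\}.\label{eq:mono}
\end{gather}
The inequality in \eqref{eq:mono} has no error term. Indeed, on that set $Y$ is a
nonnegative multiple of the last coordinate field of $z^{\kappa_0}$, and the
derivative of $s$ along this field is $1+O(\delta)$.

In particular, $a$ and $b$ preserve $U$, and $U$ contains a $T_\kappa$-orbit with
$s=7$. This orbit misses $\Sigma\cup\supp g$. Since $\kappa$ was arbitrary, (a)
is proved.

Now fix $\gamma\in G$. Choose $\kappa$ with $\gamma\in T_\kappa$, and then $p$
and $U$ as above, without reference to $a$. On $U$ the map $\gamma$ is a
translation $(y,s)\mapsto(y+\vartheta,s)$. Put
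\[
R=\gamma b,\qquad x_j=R^jp=(y_j,s_j)\quad(j\in\mathbb Z).
\]
Since $Ys=\frac12+o(1)$ on $\{|z|\le\eps\}$, the map $R$ sends $B$ into
$\{s>\eps/4\}$. By \eqref{eq:mono}, this region is forward invariant. Hence
$R^jB\cap B=\varnothing$ for all $j\ne0$, and
\begin{equation}
\label{eq:wander}
a=\id\text{ near }x_j\text{ for }j\ne0,\qquad a(p)=p,\qquad
\dist(Rp,p)\ge c\eps\rho .
\end{equation}

\medskip\noindent
\textbf{Step 4: Returns to the bump.}
Call $j\ge0$ \emph{active} if $|j\vartheta|\le4$, and let $n_j$ be the number of
active indices in $[0,j)$. Cover $\{|y|\le4\}$ by $C$ sets of diameter at most
$1/2$. One of them contains $i\vartheta$ for at least $n_j/C$ indices
$i\in[0,j)$. Subtracting the least of these indices gives
\begin{equation}
\label{eq:pigeon}
\#\{0\le i<j:\ |i\vartheta|\le\tfrac12\}\ge c\,n_j .
\end{equation}
The same argument on the whole torus $\R^l/\rho^{-1}\mathbb Z^l$ gives
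$n_j\ge c\rho^lj$. Let $J$ be the least index with $\eps n_J\ge\delta^{-1/4}$.
Then
\[
\eps n_J\le2\delta^{-1/4},\qquad J\le\delta^{-C}.
\]

We claim that for $0\le j\le J$,
\begin{equation}
\label{eq:shadow}
|y_j-j\vartheta|\le C\delta\eps n_j,\qquad 0\le s_j\le1+C\delta\eps n_j .
\end{equation}
Both errors are $O(\delta^{3/4})$. Argue by induction on $j$. If $j$ is
inactive, then $|y_j|>3$, so $b=\id$ near $x_j$. If $j$ is active, then by
\eqref{eq:Y} the map $b$ changes $y$ by $O(\delta\eps)$. It raises $\max(s,1)$
by at most $O(\delta\eps)$, because $u\le0$ on $[1,2]$. Finally, $s_j\ge0$ by
\eqref{eq:mono}. This proves the claim.

Put $\tau_j=\eps\chi(y_j)$. By \eqref{eq:pigeon} and \eqref{eq:shadow},
$\sum_{j<J}\tau_j\ge c\delta^{-1/4}$. So for small $\delta$,
\begin{equation}
\label{eq:contract}
\exp\Bigl(-\sum_{j<J}\tau_j\Bigr)\le\eta .
\end{equation}

\medskip\noindent
\textbf{Step 5: Few jets stay bounded along the orbit.}
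The function $\sigma(s)=(1-s)/(1+s)$ satisfies
$u\partial_s=-\sigma\partial_\sigma$ on $(-1,2]$. At $x_j$, for $0\le j\le J$,
use the coordinates
\[
\xi=\delta^{-1/2}(y-y_j),\qquad \zeta=\sigma(s)-\sigma(s_j).
\]
By \eqref{eq:shadow}, the box $|\xi|\le1$, $|\zeta|\le1/4$ lies in
$\{-1/2\le s\le2\}$. On this box \eqref{eq:Y} becomes
\[
Y=-\chi(y_j)\,(\sigma(s_j)+\zeta)\,\partial_\zeta+O(\delta^{1/2})
\quad\text{in }C^{m+2}.
\]
Indeed, freezing $\chi$ at $y_j$ costs $O(\delta^{1/2})$, and the rescaling
enlarges the error in \eqref{eq:Y} by a factor $O(\delta^{-1/2})$.

Since $\gamma$ only translates $y$, the germ of $R$ in the coordinates at $x_j$
and $x_{j+1}$ is the germ of $b$ with its constant term removed. For inactive
$j$ it is the identity, and $\tau_j=0$. For active $j$, comparing the two flows
over time $\eps$ shows that its $(m+1)$-jet is
\[
(\xi,\zeta)\mapsto(\xi,e^{-\tau_j}\zeta)+O(\eps\delta^{1/2}).
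\]

Let $\mathcal J$ be the space of $m$-jets of vector fields at the origin, with
the monomial fields as an orthonormal basis. The pushforward $R_*$ acts on it by
$D_j+E_j$, where $D_j$ is diagonal:
\[
D_j(\xi^I\zeta^q\partial_{\xi_i})=e^{q\tau_j}\xi^I\zeta^q\partial_{\xi_i},\qquad
D_j(\xi^I\zeta^q\partial_\zeta)=e^{(q-1)\tau_j}\xi^I\zeta^q\partial_\zeta .
\]
The errors satisfy
$\sum_{j<J}\|E_j\|\le C\eps\delta^{1/2}n_J=O(\delta^{1/4})$.

Let $\mathcal L$ be spanned by the fields $\xi^I\partial_{\xi_i}$,
$\xi^I\partial_\zeta$ and $\xi^I\zeta\partial_\zeta$, and let $\mathcal H$ be
spanned by the other monomials. Lemma~\ref{lem:cone} applies to this splitting.
With $K=\binom{m+n-1}{n-1}$ we have $\dim\mathcal J=n\binom{m+n}{n}=(m+n)K$ and
$\dim\mathcal L\le(n+1)K$. By the choice of $m$,
\begin{equation}
\label{eq:count}
\dim\mathcal J-2\dim\mathcal L\ge(m-n-2)K\ge n+d+1 .
\end{equation}

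Fix a norm on the bundle of $m$-jets of vector fields over $M$. Each coordinate
system used above changes this norm by a factor of at most $\delta^{-C}$. We can
also fix a constant $C_0$ such that $a_*^{\pm1}$ and $R_*^{\pm1}$ have norm at
most $\delta^{1-C_0}$ on $m$-jets. A \emph{forward chain} is a sequence of
$m$-jets $Z_j$ at $x_j$, $j\ge0$, with
\[
|Z_j|\le\delta^{-C_0},\qquad |Z_{j+1}-R_*Z_j|\le\delta^{-C_0}\eta .
\]
A \emph{backward chain} is defined in the same way, with $R^{-1}$ and $x_{-j}$.
Let $\mathcal Z^+_\gamma$ and $\mathcal Z^-_\gamma$ be the sets of initial jets
of forward and backward chains. These sets do not depend on $a$.

Apply Lemma~\ref{lem:cone} to the difference of two forward chains, using
\eqref{eq:contract} and $J\le\delta^{-C}$. If the $\mathcal L$-components of
their initial jets differ by at most $\eta$, then the initial jets differ by at
most $\delta^{-C}\eta$. Cutting a ball of radius $\delta^{-C}$ in $\mathcal L$
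into cells of diameter $\eta$ gives the plus case of
\begin{equation}
\label{eq:cover}
\mathcal Z_\gamma^\pm\text{ is a union of at most }
\delta^{-C}\eta^{-\dim\mathcal L}\text{ sets of diameter at most }
\delta^{-C}\eta .
\end{equation}

For the minus case, replace $(s,\vartheta,Y)$ by $(-s,-\vartheta,-Y)$. Since $u$
is even, \eqref{eq:Y} and \eqref{eq:mono} are unchanged. In
$R^{-1}=b^{-1}\gamma^{-1}$ the translation comes first. So, in the new notation,
step $j$ is active when $|(j+1)\vartheta|\le4$, and
$\tau_j=\eps\chi(y_{-j}+\vartheta)$. This changes each count in Step~4 by at
most one, and the estimates \eqref{eq:shadow}--\eqref{eq:cover} follow as before.

\medskip\noindent
\textbf{Step 6: The random jet separates past and future.}
Call $\gamma$ \emph{bad} if there is a jet $Z$ at $p$ with
\[
Z\in\mathcal Z^-_\gamma,\qquad a_*Z\in\mathcal Z^+_\gamma,\qquad
|Z(p)|\ge\delta\eps\rho .
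\]
We first show that for fixed jets $Z,Z'$ at $p$ with $|Z(p)|\ge\delta\eps\rho$,
and for $t>0$,
\begin{equation}
\label{eq:smallball}
\Pr\bigl(|a_*Z-Z'|\le t\bigr)\le\delta^{-C}\,t^{\dim\mathcal J-n}.
\end{equation}
In the coordinates $z^{\kappa_0}$, the germ of $a$ is
$\id+\nu(Q^{(2)}+\dots+Q^{(m+1)})$, where $Q^{(i)}$ is the part of $Q_p$ of
degree $i$. Let $e=Z(0)$. Compare terms of degree $i$ in
$(a_*Z)\circ a=Da\cdot Z$. By induction, for $1\le i\le m$ the part of $a_*Z$ of
degree $i$ equals
\[
\nu\,\partial_eQ^{(i+1)}+\text{a function of }Z,Q^{(2)},\dots,Q^{(i)}.
\]
The operator $\partial_e$ maps homogeneous polynomial maps of degree $i+1$ onto
those of degree $i$. By compactness of the unit sphere, its singular values are
at least $c|e|$. Hence, given $Q^{(2)},\dots,Q^{(i)}$, the part of degree $i$ has
a density bounded by $\delta^{-C}$. The parts of degrees $1,\dots,m$ have total
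dimension $\dim\mathcal J-n$, and \eqref{eq:smallball} follows.

Choose a representative $Z'$ in each piece of $\mathcal Z^+_\gamma$ from
\eqref{eq:cover}. In each piece of $\mathcal Z^-_\gamma$ that contains a jet with
$|Z(p)|\ge\delta\eps\rho$, choose one such jet $Z$. If $\gamma$ is bad, some pair
of representatives satisfies $|a_*Z-Z'|\le\delta^{-C}\eta$. By
\eqref{eq:count}, \eqref{eq:cover} and \eqref{eq:smallball},
\[
\Pr(\gamma\text{ is bad})\le
\delta^{-C}\eta^{\dim\mathcal J-n-2\dim\mathcal L}\le\delta^{-C}\eta^{d+1}.
\]
Take an $\eta$-net $\Gamma\subset G$ with $O(\eta^{-d})$ points. Since
$\delta^{-C}\eta\to0$, for small $\delta$ we can fix the polynomials $Q_p$ so
that no element of $\Gamma$ is bad.

\medskip\noindent
\textbf{Step 7: Conclusion.}
Suppose that $\gamma'g_0g=\exp X$, with $\gamma'\in G$ and $g_0,X$ as in (b).
Choose $\gamma\in\Gamma$ within $\eta$ of $\gamma'$, and let $p,U,R$ be the
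objects attached to $\gamma$. Put
\[
f=\gamma g_0g=\gamma\gamma'^{-1}\exp X .
\]
A flow preserves its generator, so $f_*X=(\gamma\gamma'^{-1})_*X$. Since
$\|X\|_{C^{m+1}}\le N$, this gives
\[
\|f_*X-X\|_{C^m}\le C\eta .
\]
On $U$ we have $f=Ra$. Let $X_j$ be the $m$-jet of $X$ at $x_j$. By
\eqref{eq:wander}, the sequence $a_*X_0,X_1,X_2,\dots$ is a forward chain, and
$X_0,X_{-1},X_{-2},\dots$ is a backward chain. By Gronwall's inequality and
\eqref{eq:wander},
\[
C|X(p)|\ge\dist\bigl((\exp X)(p),p\bigr)\ge c\eps\rho-C\eta .
\]
So $|X(p)|\ge\delta\eps\rho$ for small $\delta$. Thus $\gamma$ is bad, a
contradiction. This proves (b). \qed

\section{Appendix: Proof of Theorem~\ref{thm:few}}
\label{app:few}

\subsection{Controllability is open and dense}

The pairs $(x,H)$ form a compact manifold of dimension $2n-1$. For fixed $j$,
condition \eqref{eq:kalman} is open in $(x,H,S)$. So controllability is an open
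condition on $S$.

For density, embed $M$ in a Euclidean space, and let $\Pi$ be the space of
$\R^k$-valued polynomials of degree at most $4n$. By Hermite interpolation, they
realize arbitrary $1$-jets at any $2n$ distinct points. We show that $S+\pi$ is
controllable for almost every $\pi\in\Pi$. We may take $T$ to be the closure of
the powers of $\gamma$. Since $T$ is connected, each nonzero power of $\gamma$
also generates a dense subgroup of $T$.

\paragraph{Points not fixed by $\gamma$.}
For such $x$, the points $\gamma^{-j}x$ with $0\le j<2n$ are distinct. The affine
map
\[
\pi\mapsto\Bigl(d\bigl((S+\pi)\circ\gamma^{-j}\bigr)(x)\big|_H\Bigr)_{0\le j<2n}
\in\operatorname{Hom}(H,\R^k)^{2n}
\]
is therefore onto. Since $k\le\dim H$, the maps of rank less than $k$ form
finitely many strata of positive codimension in $\operatorname{Hom}(H,\R^k)$. So
the triples $(x,H,\pi)$ for which all $2n$ ranks are less than $k$ form finitely
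many submanifolds of codimension at least $2n$. These have dimension less than
$\dim\Pi$, and their projection to $\Pi$ is null.

\paragraph{Points fixed by $\gamma$.}
Here the isotropy group $G_x$ contains $T$. The complexification of
$T_xM\cong\mathfrak g/\mathfrak g_x$ is then a sum of distinct one-dimensional
root spaces. Distinct characters of $T$ take distinct values at $\gamma$, so the
eigenvalues of $D\gamma(x)$ are distinct and differ from $1$. Hence there are
finitely many fixed points. At each of them, the vectors that are not cyclic for
$D\gamma(x)$ lie in finitely many proper subspaces.

For almost every $\pi$, the map $d(S+\pi)(x)$ has rank $k$ and its kernel, of
dimension $n-k\ge1$, contains a cyclic vector $w$. Given $H$, choose $j\ge0$ with
$D\gamma^j(x)w\notin H$. This vector lies in the kernel of the surjection
$d((S+\pi)\circ\gamma^{-j})(x)$. So the restriction to $H$ is still onto. This
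proves (i).

\subsection{Local surjectivity}

We use the Nash--Moser theorem in the following form
\cite[Theorem~III.1.1.3]{hamilton}; see also \cite[Theorem~2]{ht}. If $P$ is a
smooth tame map between tame Fr\'echet manifolds, and $DP$ has a smooth tame
family of right inverses, then $P$ maps each neighbourhood of a point onto a
neighbourhood of its image. Composition, inversion and pushforward in $\Diff(M)$,
and nonlinear differential operators, are smooth tame \cite[Part~II]{hamilton}.

\medskip\noindent
\textbf{Step 1: A spanning family.}
If \eqref{eq:kalman} holds for $x,H,j$, then $S$ is a submersion near
$\gamma^{-j}x$, and the kernel of $d(S\circ\gamma^{-j})(x)$ is not contained in
$H$. Using submersion coordinates and a cutoff, we obtain a smooth field $V$
with $VS=0$ and $(\gamma^j_*V)(x)\notin H$. So fields of this form span $T_xM$.
By compactness there are $V_1,\dots,V_q$ with $V_iS=0$, and an integer $J$, such
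that the fields $\gamma^j_*V_i$ with $0\le j\le J$ span every tangent space.

For $t\in C^\infty(M,\R^q)$ near $0$ and $\psi$ near $\id$, define
\begin{gather*}
\Phi(\theta,x)=\exp(\theta_1V_1)\cdots\exp(\theta_qV_q)(x),\qquad
h_t(x)=\Phi(t(x),x),\\
f=\psi\gamma\psi^{-1},\qquad P(t,\psi)=h_t\circ f .
\end{gather*}
Then $h_t$ is a diffeomorphism with $S\circ h_t=S$. The map $P$ is smooth tame,
and $P(0,\id)=\gamma$.

\medskip\noindent
\textbf{Step 2: A right inverse.}
Put $\widetilde V_i(x)=Dh_t(x)^{-1}\partial_{\theta_i}\Phi(t(x),x)$. For
variations $\dot t$ and $\dot\psi=\xi\circ\psi$, the derivative of $P$ is
$(Dh_t\cdot\Theta)\circ f$, where
\begin{equation}
\label{eq:lin}
\Theta=\sum_i\dot t_i\widetilde V_i+\xi-f_*\xi .
\end{equation}
At $(0,\id)$ we have $\widetilde V_i=V_i$ and $f=\gamma$. So on a neighbourhood
of this point the fields $f^j_*\widetilde V_i$, $0\le j\le J$, span everywhere.
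Given $\Theta$, write $\Theta=\sum_{i,j}\mu_{ij}\,f^j_*\widetilde V_i$ with the
pointwise least-norm coefficients $\mu_{ij}$. Set
\[
U_{ij}=(\mu_{ij}\circ f^j)\widetilde V_i,\qquad
\dot t_i=\sum_j\mu_{ij}\circ f^j,\qquad
\xi=-\sum_{i,j}\ \sum_{0\le l<j}f^l_*U_{ij}.
\]
The sum telescopes:
\[
\xi-f_*\xi=\sum_{i,j}(f^j_*U_{ij}-U_{ij})
=\Theta-\sum_i\dot t_i\widetilde V_i .
\]
This solves \eqref{eq:lin}. The solution is linear in $\Theta$ and uses a fixed
finite number of smooth tame operations. It is therefore a smooth tame family of
right inverses.

\medskip\noindent
\textbf{Step 3: The control.}
By the Nash--Moser theorem, for $g$ near $\id$ we can solve $P(t,\psi)=g\gamma$
with $\psi$ in any prescribed neighbourhood of $\id$. Then
\[
S\circ g\circ\gamma=S\circ(\psi\gamma\psi^{-1})=S\circ\exp(\psi_*A_c).
\]
The control $\phi=c+A^+(\psi_*A_c-A_c)$ satisfies $A_\phi=\psi_*A_c$. It lies in
$\mathcal O$ when $\psi$ is close to $\id$. \qed

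\section{Appendix: Proofs of Theorem~\ref{thm:class} and
Corollary~\ref{cor:cost}}
\label{app:class}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Take $g$ from Theorem~\ref{thm:coset}(ii), close enough to $\id$ to be isotopic
to it. Clearly $F(S\circ g)=0$. If $F(S_\phi)=0$, then
$S_\phi=S\circ g\circ\gamma$ for some $\gamma$. The map
$\exp(A_\phi)(g\gamma)^{-1}$ then preserves $S$ and is isotopic to the identity.
By rigidity $g\gamma=\exp(A_\phi)$, which is impossible for
$\phi\in C^{2n+d+5}$. The last assertion follows from Arzel\`a--Ascoli and the
continuity of $\phi\mapsto F(S_\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
If $M$ is a torus, every signal is complete by Theorem~\ref{thm:coset}(i). If
$k<n$, an open dense set of signals is complete by Theorem~\ref{thm:few}. In the
remaining case $T$ is not transitive, so rigid signals are not complete, by
Corollary~\ref{cor:cost}. It remains to show that a generic signal with $k\ge n$
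is rigid. Keeping only the first $n$ channels, we may assume $k=n$.

Thom's transversality theorem \cite{gg} gives two generic properties.
\begin{itemize}
\item The points that are neither regular points nor fold points of $S$ form a
closed set contained in finitely many submanifolds of codimension at least two.
Its complement $\Omega$ is therefore connected and dense.
\item The first channel has a unique maximum point $x_0$. This maximum is
nondegenerate, and $dS(x_0)$ has rank $n-1$. In particular $x_0$ is a fold point.
\end{itemize}

Let $h$ be isotopic to the identity with $S\circ h=S$. Then $h$ preserves
orientation and fixes $x_0$. Near a regular point that it fixes, $h$ is the
identity. Near a fold point, $S$ has the normal form $(y,t)\mapsto(y,t^2)$. If
$h$ fixes that point, it is locally $(y,t)\mapsto(y,\pm t)$, and orientation
forces the plus sign. So the fixed set of $h$ is open, closed and nonempty in
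$\Omega$. Hence $h=\id$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{osipov} M. Osipov, \emph{Symmetry-Breaking Descent for Invariant Cost
Functionals}, arXiv preprint, May 2025.

\bibitem{ac} A. A. Agrachev and M. Caponigro, Controllability on the group of
diffeomorphisms, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009),
2503--2509.

\bibitem{arsigny} V. Arsigny, O. Commowick, X. Pennec and N. Ayache, A
log-Euclidean framework for statistics on diffeomorphisms, \emph{MICCAI}, 2006.

\bibitem{ashburner} J. Ashburner, A fast diffeomorphic image registration
algorithm, \emph{NeuroImage} 38 (2007), 95--113.

\bibitem{bredon} G. E. Bredon, \emph{Introduction to Compact Transformation
Groups}, Academic Press, 1972.

\bibitem{en} H. Eynard-Bontemps and A. Navas, How (not) to prove (un)distortion
for diffeomorphisms of one-manifolds, arXiv:2607.04001.

\bibitem{ffr} L. Flaminio, G. Forni and F. Rodriguez Hertz, Invariant
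distributions for homogeneous flows and affine transformations, \emph{J. Mod.
Dyn.} 10 (2016), 33--79.

\bibitem{freifeld} C. Freifeld, One-parameter subgroups do not fill a
neighborhood of the identity in an infinite-dimensional Lie (pseudo-)group,
\emph{Battelle Rencontres 1967}, Benjamin, 1968.

\bibitem{gg} M. Golubitsky and V. Guillemin, \emph{Stable Mappings and Their
Singularities}, Springer, 1973.

\bibitem{grabowski} J. Grabowski, Free subgroups of diffeomorphism groups,
\emph{Fund. Math.} 131 (1988), 103--121.

\bibitem{hrt} S. Haller, T. Rybicki and J. Teichmann, Smooth perfectness for the
group of diffeomorphisms, arXiv:math/0409605.

\bibitem{ht} S. Haller and J. Teichmann, Smooth perfectness through
decomposition of diffeomorphisms into fiber preserving ones,
arXiv:math/0110041.

\bibitem{hamilton} R. S. Hamilton, The inverse function theorem of Nash and
Moser, \emph{Bull. Amer. Math. Soc.} 7 (1982), 65--222.

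\bibitem{herman} M. R. Herman, Sur le groupe des diff\'eomorphismes du tore,
\emph{Ann. Inst. Fourier} 23 (1973), no.~2, 75--86.

\bibitem{kopell} N. Kopell, Commuting diffeomorphisms, \emph{Global Analysis},
Proc. Sympos. Pure Math. XIV, Amer. Math. Soc., 1970, 165--184.

\bibitem{llz} Q. Liu, Q. L\"u and E. Zuazua, Autonomous flows: exact finite
interpolation and uniform approximation obstructions, arXiv:2609.14002.

\bibitem{palis} J. Palis, Vector fields generate few diffeomorphisms,
\emph{Bull. Amer. Math. Soc.} 80 (1974), 503--505.

\bibitem{sergeraert} F. Sergeraert, Feuilletages et diff\'eomorphismes
infiniment tangents \`a l'identit\'e, \emph{Invent. Math.} 39 (1977), 253--275.

\bibitem{takens} F. Takens, Detecting strange attractors in turbulence,
\emph{Lecture Notes in Math.} 898, Springer, 1981, 366--381.

\end{thebibliography}

\end{document}
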